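# Certifying the Rank of an Arbitrary Traveling Salesman Tour

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Most of the tours used in practice come from heuristics about which little can be proved. Dominance analysis judges such a tour by its *rank*, the fraction of all tours that are no better. Berend and Skiena [3] observed that rank can be certified after the fact, whatever produced the solution. One computes the mean and variance of the cost of a random solution, and Chebyshev's inequality bounds the fraction that can beat the given one.

Such a certificate is always correct, but it may be empty. Give one arc weight 1 and all others weight 0. An optimal tour then lies only $(n-2)^{-1/2}$ standard deviations below the mean, and Chebyshev's inequality says nothing about it. Random sampling estimates the rank well, but proves nothing.

In this paper we ask how much of the true rank of a tour can be certified in polynomial time. The answer is all of it, up to any prescribed inverse polynomial error. We give a deterministic algorithm that computes the rank of any tour to within an additive $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$. The weights are arbitrary integers written in binary.

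Berend and Skiena liken a dominance guarantee to a letter calling a student the best in her class. That letter is informative only if the class resembles the whole population. We also show how to assemble a small class of tours that provably does. Table 1 collects the results.

| Task | Additive error | Deterministic time |
|---|---|---|
| Rank of a tour, with a fixed number of linear side constraints | $\varepsilon$ | $\mathrm{poly}(\lvert I\rvert,1/\varepsilon)$ |
| Class of $m$ tours matching the distribution of costs | $1/m$ | $\mathrm{poly}(\lvert I\rvert,m)$ |
| Rank of an assignment | $\varepsilon$ | $\mathrm{poly}(\lvert I\rvert,1/\varepsilon)$ |
| $\mathrm{per}(Z)/n!$, for entries of modulus one | $\varepsilon$ | $\mathrm{poly}(\lvert I\rvert,1/\varepsilon)$ |
| Rank of a tour, lower bound under ETH | $n^{-k}$ | $\lvert I\rvert^{\Omega(k)}$ |

Table 1: Summary of results. Here $|I|$ is the input length, and ETH is the Exponential Time Hypothesis.

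Our contributions are these:

- We approximate the characteristic function of the cost of a random tour at every frequency. Either it is negligible, or the matrix of phases is close to rank one. In the second case, scaling the matrix yields a very rapidly convergent series.
- We deduce certificates that are within $\varepsilon$ of the truth for every tour of every symmetric or asymmetric instance. They also cover instances with infeasible tours, arising from missing arcs or a fixed number of budgets.
- We show that, under ETH, no polynomial-time algorithm computes ranks with error $n^{-\omega(1)}$.

The errors must be additive, since it is NP-hard to decide whether any tour beats a given cost. Our polynomials have large degree, and we make no claim of practicality.

Section 1.1 reviews earlier work and Section 2 fixes notation. Section 3 treats the characteristic function. Section 4 derives the certificates, and Section 5 proves the lower bound.

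### 1.1 Previous Work

The certificates of [3] are developed for TSP and Max-SAT by Berend, Skiena and Twitto [4]. Most other work on TSP dominance, starting from the question of Glover and Punnen [8], concerns finding one good tour rather than ranking a given one. Kühn, Osthus and Patel [16] survey this work, including the ratio $1/2-o(1)$ for general weights, and obtain $1-o(1)$ for $\{0,1\}$ weights.

Over the Boolean cube, deterministic approximate counting is available for linear thresholds [11] and for low-degree polynomial thresholds [7]. These results rely on independent coordinates. For assignments, the combinatorial central limit theorem [5] estimates ranks, but it is vacuous when a few entries carry the variance. We know of no earlier deterministic polynomial-time estimate of the rank of a tour, for general weights, with any fixed error below $1/2$.

Several of our tools have precedents. Gopalan, Kane and Meka [10] derandomize halfspaces through characteristic functions. The reduction of a threshold to equalities and then to congruences comes from circuit complexity [9, 12]. Roos [18] uses permanent inequalities to bound characteristic functions of random assignments, in the spirit of our Lemma 1. McCullagh [17] expands the permanent of a doubly stochastic matrix around the constant matrix. Yi [19] also truncates an expansion and evaluates the retained terms subset by subset.

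Barvinok [2] approximates permanents in quasi-polynomial time by a truncated series, when all entries are close to 1. Aaronson and Hance [1] derandomize additive approximation of the permanent for nonnegative matrices, with error measured by the operator norm. Neither result covers arbitrary entries of modulus one.

## 2 Definitions

An instance has cities $[n]=\{1,\dots,n\}$ and an integer weight $w(i,j)$ on each arc. A *tour* is a directed Hamiltonian cycle, viewed as a set of $n$ arcs, and $T$ denotes a uniformly random tour. The *rank* of a tour $H$ is
$$\mathrm{dom}(H)=\Pr[w(T)\ge w(H)].$$
For symmetric weights, each undirected tour is counted twice, so ranks are unchanged.

We also allow *side constraints* $w_r(T)\le t_r$, where each $w_r$ is another integer weight function. One such constraint suffices to forbid any set of arcs. As in [3], a feasible tour $H$ dominates all infeasible ones, so in this setting
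$$\mathrm{dom}(H)=1-\Pr[T\text{ is feasible and }w(T)<w(H)].$$

The *tour average* of a complex $n\times n$ matrix $Z$ is
$$\Phi(Z)=\mathbb E\prod_{(i,j)\in T}z_{ij}.$$
It is linear in each row and in each column, and it ignores the diagonal. The Held–Karp recursion [13] computes it with $2^n\,\mathrm{poly}(n)$ arithmetic operations. A *phase matrix* has entries of modulus one with rational real and imaginary parts. We write $J$ for the all-ones matrix, and $\mathbb E_i$ for the average over $i\in[n]$.

We use two known inequalities. If $Y$ is the sum of a sample drawn without replacement from numbers in $[0,1]$, then Hoeffding's comparison with independent sampling [14, Theorem 4] gives
$$\mathbb E\,e^{Y}\le \exp\big((e-1)\,\mathbb EY\big).\tag{1}$$
Carlen, Lieb and Loss [6] proved that every complex $n\times n$ matrix $M$ satisfies
$$\frac{|\mathrm{per}(M)|}{n!}\le\prod_{i}\big(\mathbb E_j|m_{ij}|^2\big)^{1/2}.\tag{2}$$

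## 3 Estimating Tour Averages

**Theorem 1** *There is a deterministic algorithm which, given a phase matrix $Z$ and $\varepsilon\in(0,1)$, computes $\Phi(Z)$ to within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

Throughout this section, put
$$L=\lceil\log_2(n/\varepsilon)\rceil,\qquad K=8100(L+1),\qquad \delta=K/n .$$
Then $e^{O(K)}$ is polynomial in $n/\varepsilon$. Also $n\le e^K$ and $e^{-K}\le\varepsilon$.

Let $\delta_0\le1$ be a small absolute constant, to be fixed in Section 3.4. If $\delta>\delta_0$, then $2^n=e^{O(K)}$ and we compute $\Phi(Z)$ exactly. So assume $\delta\le\delta_0$, and in particular $n\ge8100$. All implied constants below are absolute and independent of $\delta_0$.

### 3.1 Cancellation

Let $x=(x_1,\dots,x_6)$ be a sextuple of distinct cities. The paths $x_1x_2x_3x_4x_5x_6$ and $x_1x_4x_5x_2x_3x_6$ have the same ends and visit the same cities. The ratio of their products of entries is
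$$\rho(x)=\frac{z_{x_1x_2}\,z_{x_3x_4}\,z_{x_5x_6}}{z_{x_1x_4}\,z_{x_5x_2}\,z_{x_3x_6}} .$$
Put $h(x)=|1-\rho(x)|^2/8\in[0,1/2]$, and let $\Delta$ be the mean of $h$ over all such sextuples.

**Lemma 1** $|\Phi(Z)|\le2\exp(-n\Delta/1008)$.

**Proof:** Generate $T$ from a random ordering of the cities. Let $X_1,\dots,X_s$ be its first $s=\lfloor n/252\rfloor$ blocks of six consecutive cities. Rerouting any fixed set of blocks along their second paths leaves the ordering uniform, and changes no arc outside the blocks. Average over all $2^s$ sets of blocks. Since $|1+\rho|/2=\sqrt{1-2h}\le1-h$, we obtain
$$|\Phi(Z)|\le\mathbb E\prod_{t=1}^s\big(1-h(X_t)\big).$$

For a city $v$, let $m(v)=\mathbb E_x[h(x)\mathbf 1(v\in x)]$. Then $m(v)\le3/n$ and $\sum_vm(v)=6\Delta$. Let $W_t$ be the set of cities in the first $t$ blocks, and write $m(W_t)=\sum_{v\in W_t}m(v)$. The next block is uniform among the sextuples avoiding $W_t$, so
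$$\mathbb E[h(X_{t+1})\mid X_1,\dots,X_t]\ \ge\ \mathbb E_x[h(x)\mathbf 1(x\cap W_t=\emptyset)]\ \ge\ \Delta-m(W_t).$$
The events $m(W_t)\le\Delta/2$ decrease with $t$. Conditioning on one block at a time therefore gives
$$|\Phi(Z)|\le(1-\Delta/2)^s+\Pr[m(W_s)>\Delta/2].$$

The first term is at most $\exp(-n\Delta/1008)$, because $s\ge n/504$. For the second, apply (1) to $Y=(n/3)\,m(W_s)$, whose mean is $12s\Delta$. This gives
$$\Pr[Y>n\Delta/6]\le\exp(21s\Delta-n\Delta/6)\le\exp(-n\Delta/12).\qquad∎$$

### 3.2 Scaling

Call a matrix $B$ *balanced* if its diagonal is zero and the following hold.

- **(B1)** All entries are $O(1)$, and $\mathbb E_{i,j}|b_{ij}|^2=O(\delta)$.
- **(B2)** Every row mean is $O(\sqrt\delta)$, and the row means have mean square $O(\delta^2)$. The same holds for columns.
- **(B3)** $|\mathbb E_{i,j}\,b_{ij}|=O(\delta^{3/2})$.

**Lemma 2** *Suppose $n\Delta\le1008(L+1)$. With $e^{O(K)}$ arithmetic operations one can write $\Phi(Z)$ as a linear combination of $e^{O(K)}$ numbers $\Phi(J+B)$, where each $B$ is balanced and the absolute values of the coefficients sum to $e^{O(K)}$.*

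**Proof:** We proceed in three steps.

*Step 1: move close to $J$.* Choose $x_3,\dots,x_6$ so that the mean of $h$ over the choices of $x_1,x_2$ is at most $\Delta$. For $i,j$ outside these four cities, put
$$u_i=\frac{z_{x_3x_4}z_{x_5x_6}}{z_{ix_4}z_{x_3x_6}},\qquad v_j=\frac1{z_{x_5j}},$$
so that $u_iz_{ij}v_j=\rho(i,j,x_3,\dots,x_6)$ when $i\ne j$. On the four chosen cities put $u=v=1$.

Define $A$ by $1+a_{ij}=u_iz_{ij}v_j$ for $i\ne j$, and $a_{ii}=0$. Then $\Phi(Z)$ equals $\Phi(J+A)$ times a known number of modulus one. At most $8n$ pairs involve a chosen city, so
$$\sum_{i,j}|a_{ij}|^2\le8\Delta n^2+32n\le Kn.\tag{3}$$
Since $|1+a_{ij}|=1$, we also have $\mathrm{Re}\,a_{ij}=-|a_{ij}|^2/2$.

*Step 2: damp the heavy lines.* Call a row or column of $A$ *heavy* if its mean square exceeds $1/64$. By (3), at most $128K$ lines are heavy. In each of them in turn, use linearity and the identity
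$$1+a=16\,(1+a/16)-15\cdot1 .$$
This expresses $\Phi(J+A)$ through at most $2^{128K}$ numbers $\Phi(J+A')$, with coefficients of total absolute value at most $31^{128K}$.

Each entry of $A'$ is the corresponding entry of $A$ times a factor in $[0,1]$, and on heavy lines the factor is at most $1/16$. Let $r_i$, $c_j$ and $g$ be the row means, column means and overall mean of $A'$. Then
$$|r_i|,\ |c_j|,\ |g|\le\tfrac18,\qquad \mathbb E_{i,j}|a'_{ij}|^2,\ \mathbb E_i|r_i|^2,\ \mathbb E_j|c_j|^2,\ |g|^2\le\delta,\qquad \mathrm{Re}\,g\ge-\delta/2 .$$
The entries of $J+A'$ lie in the closed unit disc, and hence so do $1+r_i$ and $1+c_j$.

*Step 3: scale once.* Put $\alpha_i=1/(1+r_i)$ and $\beta_j=1/(1+c_j)$. Define
$$N_{ij}=(1+g)(1+a'_{ij})-(1+r_i)(1+c_j),\qquad b_{ij}=\alpha_iN_{ij}\beta_j .$$
Then $1+b_{ij}=(1+g)\alpha_i\beta_j(1+a'_{ij})$. Hence $\Phi(J+A')=\Gamma\,\Phi(J+B)$, where
$$\Gamma=(1+g)^{-n}\prod_i(1+r_i)\prod_j(1+c_j),\qquad|\Gamma|\le(1-\delta/2)^{-n}\le e^K .$$

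We have $|N_{ij}|=O(|a'_{ij}|+|r_i|+|c_j|+|g|)$, which gives (B1). Moreover, every row and column of $N$ sums to zero. Consequently
$$\mathbb E_j\,b_{ij}=\alpha_i\,\mathbb E_j\,N_{ij}(\beta_j-1),\qquad \mathbb E_{i,j}\,b_{ij}=\mathbb E_{i,j}\,(\alpha_i-1)N_{ij}(\beta_j-1).$$
Both $\alpha-1$ and $\beta-1$ have mean square $O(\delta)$. By Cauchy–Schwarz, the mean of row $i$ is $O\big((\delta\,\mathbb E_j|N_{ij}|^2)^{1/2}\big)$, and the overall mean is $O(\delta^{3/2})$. Columns are symmetric, so (B2) and (B3) hold.

Finally, erase the diagonal of $B$, which does not affect $\Phi(J+B)$. Since $a'_{ii}=0$, the erased entries are $O(|r_i|+|c_i|+|g|)$. Thus each row or column mean changes by $O(1/n)$, and the overall mean by $O(\sqrt\delta/n)$. As $1/n\le\delta$, all three properties survive. ∎

### 3.3 The Expansion

Fix a balanced matrix $B$, and write
$$\Phi(J+\zeta B)=\sum_{k=0}^n t_k\zeta^k .$$
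A *linear forest* is a union of vertex-disjoint directed paths. A set of $k<n$ arcs lies in exactly $(n-1-k)!$ tours if it is a linear forest, and in none otherwise. Hence
$$t_k=\frac{(n-1-k)!}{(n-1)!}\sum_{F}\ \prod_{(i,j)\in F}b_{ij}\qquad(k<n),\tag{4}$$
where $F$ ranges over the linear forests with $k$ arcs.

To bound $t_k$, we remove the disjointness conditions by inclusion–exclusion. For a directed multigraph $G$, let
$$D(G)=\mathbb E_{f}\prod_{(u,u')\in E(G)}b_{f(u)f(u')},$$
where $f$ is a uniformly random map from $V(G)$ to $[n]$.

**Lemma 3** *There is an absolute constant $C$ such that, if $G$ has $k$ arcs, $v$ vertices and no isolated vertex, then $|D(G)|\le C^k\delta^{\,v-k+k/12}$.*

**Proof:** Both sides are multiplicative over components, so assume that $G$ is connected. If $G$ has a loop, then $D(G)=0$. If $G$ is a single arc, the bound follows from (B3).

Otherwise no two leaves of $G$ are adjacent. Let $\ell$ be the number of leaves, let $G'$ be obtained by deleting them, and fix a maximal matching of $G'$, with $\nu$ arcs.

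Averaging over the image of a leaf produces a row or column mean, which is $O(\sqrt\delta)$ by (B2). Now take absolute values, and bound the arcs of $G'$ outside the matching by $O(1)$. The matching arcs are independent, and each contributes $\mathbb E_{i,j}|b_{ij}|=O(\sqrt\delta)$. Thus
$$|D(G)|\le C^k\delta^{(\ell+\nu)/2}.$$

Let $X\ge0$ be the sum of $\deg_G(u)-2$ over all non-leaves $u$. Counting degrees gives $X=2(k-v)+\ell$. Our exponent is therefore $v-k+(X+\nu)/2$, and it suffices to show $k\le6(X+\nu)$.

Connectivity gives $k\ge v-1$, so $\ell\le X+2$. Every arc of $G'$ meets one of the $2\nu$ matched vertices, whose degrees sum to at most $4\nu+X$. Hence
$$k\le\ell+4\nu+X\le2X+4\nu+2 .$$
This is at most $6(X+\nu)$ unless $X=\nu=0$.

In that last case, $G'$ is a single vertex and $G$ consists of two arcs attached to it. Then (B2) and Cauchy–Schwarz give $|D(G)|=O(\delta^2)$, which is better than the required $O(\delta^{7/6})$. ∎

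**Lemma 4** *The coefficients $t_k$ satisfy:*

*(a) $|t_k|\le e^{O(K)}\,2^{-k}$ for all $k$;*

*(b) $|t_k|\le e^{K}\big(O(1+k/K)\big)^k\,\delta^{k/12}$ for $1\le k\le n/2$.*

**Proof:** (a) Let $|\zeta|=2$. Every tour is a permutation, so we may apply (2) to the matrix with entries $|1+\zeta b_{ij}|$. Using $1+y\le e^y$, we obtain
$$|\Phi(J+\zeta B)|\le n\prod_i\big(\mathbb E_j|1+\zeta b_{ij}|^2\big)^{1/2}\le n\exp\Big(2n\,|\mathbb E_{i,j}b_{ij}|+2n\,\mathbb E_{i,j}|b_{ij}|^2\Big)=e^{O(K)} .$$
Cauchy's estimate now gives (a).

(b) Consider sequences $(i_1,j_1,\dots,i_k,j_k)\in[n]^{2k}$. Whether such a sequence lists the $k$ arcs of a linear forest depends only on the partition $P$ of the $2k$ positions that records which entries are equal. Call $P$ *admissible* if it does.

Any partition $Q$ of the positions defines a multigraph $G_Q$ with $k$ arcs, whose vertices are the $|Q|$ blocks. Summing $\prod_t b_{i_tj_t}$ over the sequences that are constant on these blocks gives $n^{|Q|}D(G_Q)$. By Möbius inversion in the partition lattice,
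$$k!\sum_F\prod_{(i,j)\in F}b_{ij}=\sum_{P\text{ admissible}}\ \sum_{Q\ge P}\mu(P,Q)\,n^{|Q|}D(G_Q).\tag{5}$$

There are at most $\binom{2k}p(2k)^{2k-p}$ partitions with $p$ blocks: choose the least element of each block, and then assign the other elements. For each of them, the sum of $|\mu(P,Q)|$ over $Q\ge P$ with $v$ blocks is the number of permutations of $p$ objects with $v$ cycles. Such a permutation is determined by its cycle minima and the images of the other objects, so this number is at most $\binom pv(2k)^{p-v}$.

Since $\sum_{p,v}\binom{2k}p\binom pv=9^k$, the right side of (5) has absolute value at most
$$9^k\max_Q\ (2k)^{2k-v}\,n^v\,|D(G_Q)|,\qquad v=|Q| .$$
Substitute this into (4), using $k!\ge(k/e)^k$ and $(n-1)\cdots(n-k)\ge(n/2)^k$. Lemma 3 then gives
$$|t_k|\le(36e)^k\max_Q\,(2k/n)^{k-v}\,|D(G_Q)|\le(36eC)^k\,\delta^{k/12}\max_{1\le v\le2k}(2k/K)^{k-v}.$$
The last maximum is at most $(2k/K)^k$ if $2k\ge K$. Otherwise it is at most $(K/2k)^k\le e^K$. ∎

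### 3.4 The Algorithm

Part (a) alone would require order $K$ terms of the series, and enumerating them would take quasi-polynomial time. Part (b) saves a factor $\ln(1/\delta)$ in the number of terms, which is what makes the algorithm polynomial.

**Proof of Theorem 1:** Compute $\Delta$. If $n\Delta>1008(L+1)$, then $|\Phi(Z)|\le\varepsilon/2$ by Lemma 1, and we output 0.

Otherwise apply Lemma 2. It remains to compute $\Phi(J+B)=\sum_kt_k$ for a balanced $B$ to within $\eta=e^{-c_0K}$, where $c_0$ is a suitable absolute constant. We choose further absolute constants in the following order.

1. By Lemma 4(a), there is $c_1$ such that the terms with $k>c_1K$ have total absolute value at most $\eta/2$.
2. By Lemma 4(b), there is $c_2$ such that $|t_k|\le e^{c_2K}\delta^{k/12}$ whenever $1\le k\le\min(c_1K,n/2)$.
3. Hence there is $c_3\ge3$ such that, with $\kappa=c_3K/\ln(1/\delta)$, the terms with $\kappa<k\le\min(c_1K,n/2)$ have total absolute value at most $\eta/2$.
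4. Choose $\delta_0\le1/e$ so small that $\delta\le\delta_0$ implies $c_1K\le n/2$ and $\kappa\le n/2$.

It is then enough to compute $t_k$ for $k\le\kappa$.

A linear forest with at most $\kappa$ arcs touches at most $2\kappa$ cities. The number of sets $U$ of at most $2\kappa$ cities is at most
$$\Big(\frac{en}{2\kappa}\Big)^{2\kappa}\le\delta^{-4\kappa}=e^{4c_3K}.$$
For each such $U$, the Held–Karp recursion gives the sum $p(U)$ of $\prod b_{ij}$ over the directed paths with vertex set $U$. Let $f(U,k)$ be the corresponding sum over the linear forests with $k$ arcs that touch exactly $U$. Thus $f(\emptyset,k)$ is 1 for $k=0$ and 0 otherwise. Removing the path through the least city gives
$$f(U,k)=\sum_{\substack{W\subseteq U,\ |W|\ge2\\ \min U\in W}}p(W)\,f(U\setminus W,\,k-|W|+1).$$
This costs $2^{2\kappa}\mathrm{poly}(n)=e^{O(K)}$ operations per set, and (4) then yields $t_k$.

All arithmetic is exact. The entries of each $B$ and the coefficients in Lemma 2 have polynomial bit length, and the $t_k$ are polynomials of degree at most $n$ in those entries. The bit complexity is therefore polynomial as well. ∎

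## 4 Dominance Certificates

### 4.1 The Rank of a Tour

**Theorem 2** *Fix $q\ge1$. There is a deterministic algorithm which, given integer weight functions $w_1,\dots,w_q$, integers $t_1,\dots,t_q$ and $\varepsilon\in(0,1)$, computes*
$$\Pr[w_1(T)>t_1,\ \dots,\ w_q(T)>t_q]$$
*to within $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.*

By changing signs and shifting thresholds, the theorem covers weak and reversed inequalities too.

**Proof:** We first reduce inequalities to equations. Consider one event $w(T)>t$. Add a constant to every weight, and $n$ times that constant to $t$, so that all these numbers lie in $[0,2^R)$. For $0\le s\le R$ put
$$d_s=\sum_{a\in T}\lfloor w(a)/2^s\rfloor-\lfloor t/2^s\rfloor .$$
Then $d_R=0$, $d_0=w(T)-t$, and
$$2d_s-1\le d_{s-1}\le2d_s+n .$$
In particular, $d_s\ge1$ implies $d_{s-1}\ge1$. So $w(T)>t$ holds exactly when $d_s\le0<d_{s-1}$ for some $s$, and this $s$ is unique. For that $s$ we have $-n<d_s\le0$ and $1\le d_{s-1}\le n$.

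The event is thus a disjoint union of $Rn^2$ events, each prescribing the values of $d_s$ and $d_{s-1}$. Take one $R$ for all $q$ inequalities. Their intersection is a disjoint union of $S=(Rn^2)^q$ systems
$$\ell_1(T)=y_1,\ \dots,\ \ell_{2q}(T)=y_{2q},$$
where each $\ell_r$ is an integer weight function. It suffices to estimate the probability of each system to within $\varepsilon/S$.

Next we replace equations by congruences. If a tour violates the system, some difference $\ell_r(T)-y_r$ is nonzero. Its absolute value is less than $2^{R+n+2}$, so it has at most $R+n+2$ prime factors. Average, over the first $M=\lceil2S(R+n+2)/\varepsilon\rceil$ primes $p$, the probability that the system holds modulo $p$. The result is within $\varepsilon/2S$ of the probability we want. These primes are $O(M\log M)$.

Finally, let $\omega$ be a primitive complex $p$th root of unity. The probability that the system holds modulo $p$ equals
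$$p^{-2q}\sum_{\theta\in\mathbb Z_p^{2q}}\omega^{-\theta\cdot y}\,\Phi(Z_\theta),\qquad (Z_\theta)_{ij}=\omega^{\sum_r\theta_r\ell_r(i,j)} .$$
Replacing each entry by a rational point of the unit circle within distance $\eta/n$ changes $\Phi$ by at most $\eta$. With $\eta$ a small constant times $\varepsilon/S$, Theorem 1 evaluates the displayed average to within $\varepsilon/2S$. ∎

**Corollary 1** *For instances with a fixed number of side constraints, given a feasible tour $H$ and $\varepsilon\in(0,1)$, one can deterministically compute a number $r$ with*
$$r\le\mathrm{dom}(H)\le r+\varepsilon$$
*in time polynomial in the input length and $1/\varepsilon$.*

**Proof:** Estimate $\mathrm{dom}(H)$ to within $\varepsilon/2$ by Theorem 2, and subtract $\varepsilon/2$. ∎

The computation itself is the certificate. It proves that $H$ dominates at least an $r$ fraction of all tours, and no valid certificate can claim more than $r+\varepsilon$.

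### 4.2 Representative Classes

**Corollary 2** *Fix $q$. Given $q$ linear inequalities that are jointly satisfied by at least an $\varepsilon$ fraction of the tours, one such tour can be found deterministically in time polynomial in the input length and $1/\varepsilon$.*

**Proof:** Grow a path from city 1. Conditioned on containing this path, $T$ is a uniform tour of the instance in which the path is contracted to one city. Theorem 2 therefore estimates the conditional probability that the inequalities hold.

Estimate it to within $\varepsilon/4n$ for each extension of the path by one city, and choose the largest estimate. Some extension is at least as good as the current path, so each step loses at most $\varepsilon/2n$. When the tour is complete, the probability is still positive, and hence equals 1. ∎

**Theorem 3** *Given an instance without side constraints and an integer $m\ge1$, one can deterministically construct tours $H_1,\dots,H_m$, not necessarily distinct, such that for every integer $t$*
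$$\left|\frac{\#\{i:w(H_i)\le t\}}m-\Pr[w(T)\le t]\right|\le\frac1m .$$
*The running time is polynomial in the input length and $m$.*

**Proof:** Let $F(t)=\Pr[w(T)\le t]$, and let $\tilde F$ be its estimate with error $\eta=1/8m$. Take $\tilde F$ to be exactly 0 and 1 at two trivial bounds on the cost. For any level $\theta\in(0,1)$, binary search finds an integer $a$ with $\tilde F(a-1)<\theta\le\tilde F(a)$. This does not require $\tilde F$ to be monotone.

Let $a$ and $b$ be the results for the levels $(i-1)/m+\eta$ and $i/m-\eta$. Then
$$F(b)-F(a-1)\ge\frac1m-4\eta=\frac1{2m},$$
so Corollary 2 finds a tour $H_i$ with $a\le w(H_i)\le b$. This tour satisfies
$$F(w(H_i))\ge\frac{i-1}m,\qquad F(w(H_i)-1)\le\frac im .$$
Thus $w(H_i)\le t$ implies $i\le mF(t)+1$, while $w(H_i)>t$ implies $i\ge mF(t)$. The number of $i$ with $w(H_i)\le t$ is therefore within 1 of $mF(t)$. ∎

The class is built before any candidate is seen. Afterwards, the rank of every tour within the class is its global rank, up to $1/m$.

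### 4.3 Assignments and Permanents

**Theorem 4** *Theorems 1 and 2 remain true when $T$ is a uniformly random permutation of $[n]$. In particular, the permanent of a phase matrix can be computed deterministically to within $\varepsilon\,n!$ in time polynomial in the input length and $1/\varepsilon$.*

**Proof:** Now $\Phi(Z)=\mathrm{per}(Z)/n!$, and Ryser's formula replaces the Held–Karp recursion. We list the other changes.

*Lemma 1.* Condition on the cycle type of $T$, and generate $T$ by cutting a random ordering into cycles of the prescribed lengths. If there are at most $n/12$ cycles, they contain at least $7n/72\ge s$ disjoint blocks of six consecutive positions, and the proof is unchanged. The mean of $2^{\#\text{cycles}}$ is $n+1$. The remaining cycle types therefore have probability at most $(n+1)2^{-n/12}$, which is below $\varepsilon/2$ since $n\ge K$. So the output 0 is still accurate to within $\varepsilon$.

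*Lemma 2.* Scale the diagonal along with the other entries, and never erase it. This adds at most $4n$ to the middle expression in (3), which remains at most $Kn$. Properties (B1)–(B3) follow as before.

*Lemmas 3 and 4.* In (4), linear forests become sets of arcs with distinct tails and distinct heads, and the factor becomes $(n-k)!/n!$. Apply Möbius inversion separately to the tail positions and the head positions. This gives (5) with $P$ the finest partition, and with $Q$ restricted to partitions that never mix tails and heads. The same counting bounds apply. Each $G_Q$ is now loopless, and loops were the only reason Lemma 3 needed a zero diagonal. The proof of part (a) is unchanged.

*The algorithm.* The sum in (4) is now the sum of all $k\times k$ subpermanents of $B$. For $k\le\kappa$ there are at most $(en/\kappa)^{2\kappa}=e^{O(K)}$ of these, each computable with $e^{O(K)}$ operations.

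The proof of Theorem 2 used only Theorem 1 and the fact that $T$ has $n$ arcs. ∎

## 5 The Limit of Precision

Corollary 1 achieves error $n^{-k}$ in time $|I|^{O(k)}$. Under ETH, the exponent must grow linearly with $k$.

We use the following standard consequence of ETH. There is $\gamma>0$ such that Subset Sum, on $N$ positive integers of $O(N)$ bits, cannot be solved in time $O(2^{\gamma N})$. It follows from the sparsification lemma [15] and the usual linear-size reduction from 3-SAT.

**Theorem 5** *Assume ETH. There is $c>0$ such that, for every sufficiently large integer $k$, no deterministic algorithm computes $\mathrm{dom}(H)$ to within $n^{-2k-1}$ in time $O(|I|^{ck})$. This holds even for symmetric weights without side constraints.*

**Proof:** Consider a Subset Sum instance with total $\Sigma$ and target $\sigma\le\Sigma$. Put $M=2\Sigma+1$, and split the numbers into $k$ groups of size at most $\lceil N/k\rceil$.

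Create hub cities $h_1,\dots,h_k$, dummy cities $d_0,\dots,d_k$, and one *option city* for every subset of every group. Join $h_i$ to each option of group $i$ by an *option edge*, of weight $3^iM$ plus the sum of that subset. Give the edge $h_1d_0$ the weight
$$t=\sigma+M\sum_{i=1}^k3^i ,$$
and give all other edges weight 0. Let $H$ visit $d_0,h_1,d_1,\dots,h_k,d_k$ and then all the options, so that $w(H)=t$.

A tour uses at most two option edges at each hub, and the subset sums on its option edges total less than $M$. Hence the tours of cost $t$ are of two kinds:

1. those using $h_1d_0$ and no option edge;
2. those avoiding $h_1d_0$ and using exactly one option edge at each hub, with subsets summing to $\sigma$.

The probability of the first kind does not depend on $\sigma$. If the Subset Sum instance has no solution, the second kind does not occur. If it has a solution with options $o_1,\dots,o_k$, then every tour containing the $k$ paths $o_ih_id_i$ is of the second kind. These tours have probability at least $n^{-2k}$.

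Repeat the construction with the unattainable target $2\Sigma$. The difference between the two values of $\Pr[w(T)=w(H)]$ is 0 if there is no solution, and at least $n^{-2k}$ otherwise. Each value equals the rank of $H$ under $w$, plus its rank under $-w$, minus 1. So four ranks with error $n^{-2k-1}$ decide the instance once $n>8$.

For fixed $k$, the instances have length $2^{2N/k}\mathrm{poly}(N)$ and can be built in time of that order. Taking $c=\gamma/3$ and $k>3/\gamma$ would solve Subset Sum in time $2^{2\gamma N/3}\mathrm{poly}(N)$, a contradiction. ∎

In particular, under ETH no polynomial-time algorithm computes ranks with error $n^{-\omega(1)}$.
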